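# A Short Convergence Proof for Robust Adaptive Learning Control of Non-affine Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the tracking theorem of Gao, Shen, and Tayebi for adaptive learning control of parameterized non-affine systems with arbitrary relative degree. The setting is theirs: the regressor is smooth, the input gain stays away from zero on a known parameter ball, and the initial states, references, and disturbances are bounded. Parameter projection and the finite horizon already bound all signals, so the key technical lemma and the linear growth estimates it requires are unnecessary. For globally Lipschitz regressors we obtain the original bound with explicit constants that do not depend on the horizon. The same proof covers every continuously differentiable regressor satisfying the gain condition, with constants that may then depend on the horizon and on the data bounds.

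## I. Introduction

Iterative learning control (ILC) improves the execution of a finite-time task by using data from earlier trials [1]. Its adaptive form (AILC) learns model parameters, which allows the reference to change between trials [2]. A common way to analyze discrete-time AILC is borrowed from adaptive control. A Lyapunov function shows that a normalized error vanishes, and the key technical lemma [3] removes the normalization. That lemma requires the regressor to grow at most linearly with the error.

Gao, Shen, and Tayebi [4] extended AILC to non-affine systems with high relative degree and non-repetitive disturbances. Their main result, [4, Theorem 1], bounds the asymptotic tracking error. The only proof we know is theirs. After a Lyapunov estimate, it derives linear growth bounds for the predicted states, the inputs, and the normalizing signal. It compares predictions made at different instants through nested recursions. It then applies the key technical lemma to the largest dead-zone residual over time. The authors leave the removal of their global Lipschitz condition open, and suggest first enforcing boundedness by saturation or barrier functions.

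This raises the question of whether boundedness has to be enforced, or deduced from learning, at all. In the present note we show that it does not. A trial consists of finitely many operations, each of which maps bounded sets to bounded sets. Once this is observed, the theorem follows from one expansion of a square and one scalar recursion.

The contributions are as follows.

- We prove [4, Theorem 1] in three short steps, using no lemma of [4] and no convergence lemma from adaptive control. The adaptation gain may be any $\eta\in(0,2]$.
- Under the global Lipschitz condition, the constants are explicit. Only the last $\rho$ instants enter the bound, where $\rho$ is the relative degree.
- With the other hypotheses retained, the global Lipschitz condition can be dropped without changing the controller. This also applies to the disturbance-free and numerically implemented schemes of [4].

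Several ingredients are due to others. The controller, the Lyapunov function, and its decrease are from [4]. The decrease is an instance of the relaxation method for linear inequalities [5], [6], whose use in dead-zone adaptation goes back to Yakubovich; see [7]. Dead zones that need no prior uncertainty bound appear in [8], and using the convergence of a bounded monotone adaptive gain is a familiar device. The closest analysis in spirit is [9], which avoids the key technical lemma for affine systems whose nonlinearity is assumed bounded. Induction over time is also customary in discrete-time ILC; see [10] for a related boundedness analysis under bounded derivatives.

Sections II and III recall the problem and the controller. Section IV states the main result, Section V treats the numerical implementation, and Section VI concludes. All proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $a_+=\max\{a,0\}$. Empty sums are zero. A signal is called bounded if it is bounded over the trials $k\ge1$.

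## II. Problem Formulation

For trials $k=0,1,\dots$ and times $t\in\{0,\dots,T-\rho\}$, the plant is

$$
x_k(t+\rho)=\theta(t)^\top f(X_k(t),u_k(t))+w_k(t),\tag{1}
$$

where $X_k(t)=[x_k(t+\rho-1),\dots,x_k(t)]^\top$. The state $x_k(t)$, input $u_k(t)$, and disturbance $w_k(t)$ are scalars. The parameter $\theta(t)\in\mathbb R^p$ is unknown. The regressor $f:\mathbb R^{\rho+1}\to\mathbb R^p$ is known and continuously differentiable. The reference is $r_k$, and the tracking error is $e_k=x_k-r_k$.

**Assumption 1.** Every $\theta(t)$ lies in a known closed ball $\mathcal B$ with center $\underline\theta$ and radius $R$. For some $d_0>0$, one has $|\phi^\top\partial_u f(X,u)|>d_0$ for all $\phi\in\mathcal B$ and all $(X,u)$.

**Assumption 2.** $w:=\sup_{k,t}|w_k(t)|<\infty$.

**Assumption 3.** $f$ is globally Lipschitz in $X$ with constant $L^X$, and in $u$ with constant $L^u$.

**Assumption 4.** The initial states $x_k(0),\dots,x_k(\rho-1)$ are known and bounded.

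**Assumption 5.** The reference is bounded.

**Remark 1.** Assumptions 1–4 are those of [4]. Assumption 5 is not numbered there, but it is invoked in [4, Appendix B]. Remark 2 shows that it cannot be omitted.

*Objective:* Bound $\limsup_{k\to\infty}|e_k(t+\rho)|$ for the controller of [4].

## III. Tracking Feasibility and AILC Design

### A. Parameter Adaptation

Define

$$
f_k(t)=f(X_k(t),u_k(t)),\qquad m_k(t)^2=1+\|f_k(t)\|^2,
$$

$$
v_k(t)=x_k(t+\rho)-\hat\theta_k(t)^\top f_k(t).
$$

With the argument $t$ suppressed, the adaptation law is

$$
\gamma_k=\eta\,\frac{(|v_k|-\hat w_k)_+}{m_k^2},\tag{2}
$$

$$
\hat\theta_{k+1}=\operatorname{Proj}_{\mathcal B}\big(\hat\theta_k+\gamma_k\operatorname{sgn}(v_k)f_k\big),\qquad \hat w_{k+1}=\hat w_k+\gamma_k.\tag{3}
$$

Here $\hat w_0=0$, $\hat\theta_0$ is arbitrary, and $\operatorname{Proj}_{\mathcal B}$ is the Euclidean projection. This is exactly the law [4, (4)–(8)]: in the notation used there, $\epsilon_k=v_k/m_k^2$ and $\eta a_k|\epsilon_k|=\gamma_k$.

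One has $\hat\theta_k(t)\in\mathcal B$ for all $k\ge1$. Since $\hat\theta_0(t)$ may lie outside $\mathcal B$, we allow any input in trial $0$.

### B. State Estimation

At time $t$, put $t_0=\max\{0,t-\rho+1\}$. The known states are those with index less than $t_0+\rho$. The remaining ones are predicted by running the estimated model forward:

$$
\begin{aligned}
x^e_k(s|t)&=x_k(s), && 0\le s<t_0+\rho,\\
x^e_k(j+\rho|t)&=\hat\theta_k(j)^\top f\big(X^e_k(j|t),u_k(j)\big), && t_0\le j\le t,
\end{aligned}\tag{4}
$$

where $X^e_k(j|t)=[x^e_k(j+\rho-1|t),\dots,x^e_k(j|t)]^\top$. This is [4, (9)–(13)]. The vectors $X^e_k(j|t)$, $j\le t$, involve only inputs applied before time $t$.

### C. Implicit AILC Design

By Assumption 1 and connectedness, $\phi^\top\partial_u f$ has a constant sign $\sigma\in\{-1,1\}$ on $\mathcal B\times\mathbb R^{\rho+1}$. For given $k\ge1$ and $t$, let

$$
Z(u)=\sigma\Big(\hat\theta_k(t)^\top f\big(X^e_k(t|t),u\big)-r_k(t+\rho)\Big).
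$$

**Proposition 1.** *Under Assumption 1, $Z$ has a unique zero $u^\circ_k(t)$, and*

$$
|u_k^\circ(t)|\le |Z(0)|/d_0.\tag{5}
$$

*Proof:* See Appendix A.

The implicit AILC input is $u_k(t)=u^\circ_k(t)$. Equivalently, it is chosen so that

$$
x^e_k(t+\rho|t)=r_k(t+\rho).\tag{6}
$$

## IV. Convergence Analysis

Let

$$
V_k(t)=\tfrac12\|\hat\theta_k(t)-\theta(t)\|^2+\tfrac12(\hat w_k(t)-w)^2,\qquad W(t)=w+\sqrt{2V_0(t)}.
$$

**Theorem 1.** *Consider system (1) under Assumptions 1–5 and the scheme (2)–(4), (6), with $0<\eta\le2$. For every $t\in\{0,\dots,T-\rho\}$,*

$$
\limsup_{k\to\infty}|e_k(t+\rho)|\le W(t)+\sum_{i=t_0}^{t-1}K^{i,t}\,W(i),\tag{7}
$$

*where*

$$
K^{i,t}=\Lambda(1+\Lambda)^{t-1-i},\qquad \Lambda=(\|\underline\theta\|+R)L^X.
$$

*Without Assumption 3, (7) holds with $L^X$ replaced by a finite constant. This constant depends only on $f$, $\mathcal B$, $d_0$, $\rho$, $T$, and the bounds in Assumptions 2, 4, and 5.*

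*Proof:* See Appendix B.

Setting $K^{i,t}=0$ for $i<t_0$ gives [4, Theorem 1]. Summing the geometric series shows that the right side of (7) is at most $(1+\Lambda)^{\rho-1}\max_iW(i)$. Under Assumption 3, this amplification factor does not depend on $T$, $d_0$, $L^u$, the reference, or the initial estimate. For $\rho=1$ the sum in (7) is empty, which recovers [4, Corollary 1] with no Lipschitz condition.

In the absence of disturbances, [4] removes the dead zone. In our notation, $\hat w_k$ is then held at zero in (2) and is not updated.

**Corollary 1.** *Let $w=0$, let Assumptions 1, 4, and 5 hold, and let $0<\eta<2$. With the dead zone removed, $e_k(t+\rho)\to0$ for every $t\in\{0,\dots,T-\rho\}$.*

*Proof:* See Appendix C.

**Remark 2.** Theorem 1 fails for unbounded references. Take $\rho=T=1$, $f(X,u)=u$, $\mathcal B=[1,3]$, $\theta=2$, $\hat\theta_0=1$, $w=0$, $\eta=1/2$, and $r_k(1)=4^k$. Then $u_k=4^k/\hat\theta_k$ and $e_k(1)=v_k=(2-\hat\theta_k)u_k$. By (2)–(3),

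$$
0\le\hat\theta_{k+1}-\hat\theta_k\le(2-\hat\theta_k)/2.
$$

Hence $1\le\hat\theta_k\le2-2^{-k}$, and $e_k(1)\ge2^{k-1}$.

## V. Explicit AILC Design

To approximate $u^\circ_k(t)$, [4] uses the iteration

$$
\mathrm u^0=0,\qquad \mathrm u^{n+1}=\mathrm u^n-Z(\mathrm u^n)/l,\tag{8}
$$

where $l>\max\{Z'(u):|u|\le|Z(0)|/d_0\}$. Put $q=1-d_0/l\in(0,1)$. For a tolerance $\varepsilon>0$, the stopping index of [4] is

$$
n_o=\Big\lfloor\log_q\frac{\varepsilon d_0}{|Z(0)|}\Big\rfloor+1,
$$

with $n_o=1$ if $Z(0)=0$.

**Lemma 1.** *Under Assumption 1, $|\mathrm u^n-u^\circ_k(t)|<\varepsilon$ for every nonnegative integer $n\ge n_o$.*

*Proof:* See Appendix D.

The next result applies to (8), and equally to any other solver of the same accuracy.

**Theorem 2.** *Let Assumptions 1–5 hold and $0<\eta\le2$. Suppose that the input used in (1)–(4) satisfies $|u_k(t)-u^\circ_k(t)|\le\varepsilon$ for all $k\ge1$ and all $t$. Then (7) holds after adding*

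$$
L^u\big(\sqrt{2V_0(t)}+\|\theta(t)\|\big)\,\varepsilon\tag{9}
$$

*to its right side. If $w=0$, $\eta<2$, and the dead zone is removed, then (9) alone bounds $\limsup_k|e_k(t+\rho)|$.*

*Without Assumption 3, both statements hold with $L^X$ and $L^u$ replaced by finite constants that depend only on $\varepsilon$ and the quantities listed in Theorem 1.*

*Proof:* See Appendix E.

Together with Lemma 1, this gives [4, Theorem 2 and Corollary 3].

## VI. Conclusions

For the scheme of [4], boundedness follows from projection and the finite horizon, whether or not the estimates improve. Establishing it first shortens the convergence proof and makes the global Lipschitz condition unnecessary. The argument still needs the global gain condition of Assumption 1. In the non-Lipschitz case its constants may grow with the horizon.

## Appendix

### A. Proof of Proposition 1

Since $\hat\theta_k(t)\in\mathcal B$, one has $Z'>d_0$ on $\mathbb R$. Thus $Z$ is a bijection of $\mathbb R$, and its zero satisfies $|Z(0)|\ge d_0|u_k^\circ(t)|$ by the mean value theorem. ∎

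### B. Proof of Theorem 1

*Step 1: All signals are bounded.* We use induction on $t$. Suppose that $x_k(s)$ is bounded for $s<t+\rho$ and $u_k(s)$ is bounded for $s<t$. For $t=0$ this is Assumption 4.

By (4), the vectors $X^e_k(j|t)$, $t_0\le j\le t$, are continuous functions of these signals and of estimates lying in $\mathcal B$. They are therefore bounded. Then $u_k(t)$ is bounded by (5) and Assumption 5, and $x_k(t+\rho)$ is bounded by (1) and Assumption 2. This closes the induction. In particular, every $m_k(t)$ is bounded.

*Step 2: The model error satisfies $\limsup_k|v_k(t)|\le W(t)$.* Fix $t$ and suppress it. By (1), $v_k=w_k-(\hat\theta_k-\theta)^\top f_k$, so

$$
\operatorname{sgn}(v_k)(\hat\theta_k-\theta)^\top f_k\le w-|v_k|.
$$

Projection onto $\mathcal B$ does not increase the distance to $\theta\in\mathcal B$. Expanding the squares in $V_{k+1}$ and using (2), we get, for all $k\ge0$,

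$$
\begin{aligned}
V_{k+1}-V_k&\le\gamma_k(w-|v_k|)+\gamma_k(\hat w_k-w)+\tfrac12\gamma_k^2m_k^2\\
&=-\big(1-\tfrac\eta2\big)\gamma_k\,(|v_k|-\hat w_k)_+\le0.
\end{aligned}\tag{10}
$$

Hence $\hat w_k\le w+\sqrt{2V_0}=W$. The sequence $\hat w_k$ is nondecreasing and bounded, so its increments $\gamma_k$ tend to zero. By (2) and Step 1,

$$
|v_k|\le\hat w_k+m_k^2\gamma_k/\eta\le W+o(1).
$$

*Step 3: The model error controls the tracking error.* Fix $k\ge1$ and $t$, and suppress $k$. For $t_0\le j\le t$, define

$$
\delta_j=x(j+\rho)-x^e(j+\rho|t),\qquad D_j=\sum_{i=t_0}^{j-1}|\delta_i|.
$$

By (4) and the definition of $v$,

$$
\delta_j=v(j)+\hat\theta(j)^\top\big[f(X(j),u(j))-f(X^e(j|t),u(j))\big].
$$

The nonzero entries of $X(j)-X^e(j|t)$ are among $\delta_{t_0},\dots,\delta_{j-1}$, so this vector has norm at most $D_j$. Since $\|\hat\theta(j)\|\le\|\underline\theta\|+R$,

$$
|\delta_j|\le|v(j)|+\Lambda D_j.\tag{11}
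$$

Thus $D_{j+1}\le(1+\Lambda)D_j+|v(j)|$ for $j<t$, with $D_{t_0}=0$. Iterating this inequality and applying (11) at $j=t$ gives

$$
|\delta_t|\le|v(t)|+\sum_{i=t_0}^{t-1}\Lambda(1+\Lambda)^{t-1-i}|v(i)|.\tag{12}
$$

By (6), $\delta_t=e_k(t+\rho)$. Taking the upper limit in $k$ and using Step 2 proves (7).

Assumption 3 was used only in (11). By Step 1, all arguments of $f$ occurring there lie in one closed ball $\Omega\subset\mathbb R^{\rho+1}$, whose radius depends only on the quantities listed in the theorem. Without Assumption 3, (11) therefore holds with $L^X=\max_\Omega\|\partial_Xf\|$. ∎

### C. Proof of Corollary 1

Steps 1 and 3 use the adaptation law only through $\hat\theta_k(t)\in\mathcal B$, so they remain valid. Now $w=\hat w_k=0$ and $\gamma_k=\eta|v_k|/m_k^2$. The expansion in (10) gives

$$
V_{k+1}-V_k\le-\gamma_k|v_k|+\tfrac12\gamma_k^2\|f_k\|^2\le-\eta\big(1-\tfrac\eta2\big)\frac{v_k^2}{m_k^2}.
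$$

Hence $\sum_kv_k^2/m_k^2<\infty$. Since $m_k$ is bounded, $v_k(t)\to0$ for every $t$, and (12) gives the claim. ∎

### D. Proof of Lemma 1

Write $u^\circ=u_k^\circ(t)$, and suppose that $\mathrm u^n$ lies between $0$ and $u^\circ$, as $\mathrm u^0$ does. By the mean value theorem,

$$
\mathrm u^{n+1}-u^\circ=\big(1-Z'(\zeta)/l\big)(\mathrm u^n-u^\circ)
$$

for some $\zeta$ between $0$ and $u^\circ$. By (5) and the choice of $l$, the factor lies in $(0,q)$. So $\mathrm u^{n+1}$ also lies between $0$ and $u^\circ$. By induction,

$$
|\mathrm u^n-u^\circ|\le q^n|Z(0)|/d_0,
$$

which is less than $\varepsilon$ for $n\ge n_o$. ∎

### E. Proof of Theorem 2

Step 1 holds with $\varepsilon$ added to the input bound (5). Step 2, inequality (12), and the proof that $v_k(t)\to0$ in Appendix C do not use (6), so they are unchanged. The tracking error is now

$$
e_k(t+\rho)=\delta_t+\sigma Z(u_k(t)).
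$$

Since $Z(u_k^\circ(t))=0$ and $V_k(t)\le V_0(t)$,

$$
|Z(u_k(t))|\le\|\hat\theta_k(t)\|L^u\varepsilon\le L^u\big(\sqrt{2V_0(t)}+\|\theta(t)\|\big)\varepsilon.
$$

Adding this to (12) and taking upper limits proves both bounds. Without Assumption 3, enlarge $\Omega$ to contain the bounded points $(X^e_k(t|t),u^\circ_k(t))$, and take $L^X=\max_\Omega\|\partial_Xf\|$ and $L^u=\max_\Omega\|\partial_uf\|$. ∎

## References

[1] S. Arimoto, S. Kawamura, and F. Miyazaki, "Bettering operation of robots by learning," *J. Robotic Systems*, vol. 1, no. 2, pp. 123–140, 1984.

[2] R. Chi, Z. Hou, and J.-X. Xu, "Adaptive ILC for a class of discrete-time systems with iteration-varying trajectory and random initial condition," *Automatica*, vol. 44, no. 8, pp. 2207–2213, 2008.

[3] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[4] S. Gao, D. Shen, and A. Tayebi, "Robust adaptive learning control for a class of non-affine nonlinear systems," arXiv:2602.00968, 2026.

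[5] S. Agmon, "The relaxation method for linear inequalities," *Canadian J. Math.*, vol. 6, pp. 382–392, 1954.

[6] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canadian J. Math.*, vol. 6, pp. 393–404, 1954.

[7] A. M. Annaswamy and A. L. Fradkov, "A historical perspective of adaptive control and learning," arXiv:2108.11336, 2021.

[8] G. Feng, "Robust direct adaptive control with least prior knowledge," *IEEE Trans. Circuits Syst. I*, vol. 42, no. 1, pp. 30–34, 1995.

[9] R. Padmanabhan, R. Makam, and K. George, "Multiple estimation models for discrete-time adaptive iterative learning control," arXiv:2203.11892, 2022.

[10] D. Meng and J. Zhang, "Optimization-based learning control for nonlinear time-varying systems," arXiv:1908.02447, 2019.
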